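\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Law of Large Numbers for Consensus\\ Driven by Non-Arithmetic Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large linear consensus network averages out independent errors in its initial state precisely when all entries of its Perron vector are small. We determine when this criterion survives if each node uses its own non-linear mean. The means are assumed regular, that is, uniformly smooth and increasing, with weights at consensus that do not depend on the level. Initial states lie in a fixed compact range. For homogeneous means we bound the response of the consensus value to a perturbation by a Perron-weighted $\ell^p$ norm, with constants independent of the graph, and prove that the linear criterion remains necessary and sufficient. No spectral gap or symmetry of the graph is needed. More generally, a regular family that contains the weighted geometric means obeys this law of large numbers if and only if all its members are subhomogeneous. For networks of arithmetic and geometric nodes with states in $[1,K]$, the exponent $p$ is admissible for $K<p^2e^{p-1/p}$ and inadmissible for $K>p^2e^{p-1/p}$. For the normalized polynomial protocol of Mangesius, Xue and Hirche on undirected graphs, we extend the law to identically distributed data with a second logarithmic moment, and disprove the conjectured arithmetic-geometric mean lower bound.
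\end{abstract}

\section{Introduction}
In linear consensus theory, the agreement value is the arithmetic mean of the initial states, weighted by the Perron vector $\bm\pi$ of the network \cite{DeGroot}. This formula explains why consensus is useful for estimation. If the initial states are independent measurements of comparable variance, their errors cancel in a large network if and only if $\max_i\pi_i\to0$. This is the ``wisdom of crowds'' criterion of Golub and Jackson \cite{GJ}. The formula also shows that a group of nodes with little Perron weight and bounded states has little effect on the outcome.

Many networks are driven by other means. Geometric averaging appears in the pooling of probabilities \cite{GZ}, and power means appear in opinion dynamics \cite{HK}. Mangesius, Xue and Hirche \cite{MXH} introduced three protocols driven by the geometric mean and proved that they reach consensus. They computed the agreement value for two of them. For the third, the polynomial protocol, they showed that it lies in the initial range and conjectured tighter bounds from simulations. The difficulty is typical. A change of coordinates makes a network linear when all nodes use the same quasi-arithmetic mean, see \cite{BGP,ABS}. It no longer does so when two kinds of mean are combined.

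The usual remedy, also used in \cite{MXH}, is to view the network as a linear one whose weights vary within fixed factors of the nominal weights. This proves convergence, but says little about influence. On a long path with left and right weights $1/2$, every node has small Perron weight. With weights $1/3$ and $2/3$, one node keeps a fixed share however long the path is. The closest work on non-linear rules is by Cerreia-Vioglio, Corrao and Lanzani \cite{CCL}. They treat monotone translation-invariant rules, which need not be smooth. They derive wisdom from a bound on the sensitivities of the limit map, and give sufficient conditions of spectral type for such a bound. We are not aware of a necessary and sufficient condition for mixtures of means on general graphs.

In this work we give such conditions for the regular means defined in section~\ref{sec:protocols}. For initial states in a compact range,
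(i) we compare every network of homogeneous means with its linearization, with constants that do not depend on the graph, and
(ii) we deduce that its consensus value concentrates if and only if $\max_i\pi_i\to0$.
(iii) We characterize the families with this law of large numbers among those that contain some quasi-arithmetic mean with all weights. In every other such family, a single node of vanishing weight can shift the outcome by a fixed amount.
(iv) We find the optimal exponent in the comparison for arithmetic and geometric nodes.
(v) For the normalized polynomial protocol on undirected graphs we also treat unbounded data, and we settle the conjecture of \cite{MXH}.

Two ideas come from probability theory. The estimate behind (i) is a discrete counterpart of the reverse H\"older inequality for exponentials of BMO martingales \cite{Kazamaki}, which is a standard tool for quadratic backward stochastic equations \cite{AIR}. Passing between sharp inequalities and extremal concave functions is the method of Burkholder \cite{Burkholder}, see also \cite{VV}. We prove the versions that we need.

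The article proceeds as follows. Section~\ref{sec:prelim} fixes notation, and section~\ref{sec:protocols} introduces the protocols. Section~\ref{sec:lln} proves the law of large numbers and its converse. Section~\ref{sec:sharp} concerns optimal exponents and unbounded data. The appendix treats the agreement value of the polynomial protocol.

\section{Preliminaries}\label{sec:prelim}
This section collects notation for mean functions and linear networks.

\subsection{Mean functions}
Let $J\subseteq\R$ be an open interval. A \emph{mean} is a $C^1$ map $M:J^d\to J$ with $M(c\bm1)=c$ for all $c\in J$, together with positive weights $w_1,\dots,w_d$ that sum to one. For a given mean we write
\[
\av{f}:=\sum_{j=1}^dw_jf_j,\qquad
\mathsf{var}(\bm x):=\av{x^2}-\av{x}^2,\qquad
r_j(\bm x):=\frac{\partial_jM(\bm x)}{w_j}.
\]
Thus $r_j$ compares the actual effect of the $j$th argument with its nominal weight.

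A \emph{generator} is a $C^3$ function $\phi:J\to\R$ with $\phi'>0$. It defines the quasi-arithmetic means, or \emph{$\phi$-means},
\begin{equation}\label{eq:qa}
M(\bm x)=\phi^{-1}\big(\av{\phi(x)}\big),\qquad r_j=\frac{\phi'(x_j)}{\phi'(M(\bm x))}.
\end{equation}
On $\R_{>0}$, the generator $x^\theta/\theta$ gives the power means of order $\theta$. Order one is the arithmetic mean $\mathsf{am}$. The generator $\ln x$ gives the geometric mean $\mathsf{gm}$, which has order zero. A family \emph{contains the $\phi$-means} if it contains \eqref{eq:qa} for all $d\ge1$ and all weights. For $d=1$ this is the identity, and a node that uses it \emph{copies} another node.

\subsection{Graphs, linear consensus \& the Perron vector}
We describe a normalized weighted digraph on $n$ nodes by a row-stochastic matrix $\W$, where $W_{ij}>0$ if node $i$ reads node $j$. Self-loops are allowed. The graph is always strongly connected, and in discrete time it is also aperiodic. The Perron vector $\bm\pi$ is the probability vector with $\bm\pi^\top\W=\bm\pi^\top$. The transition matrices $\W^t$ and $e^{t(\W-\mathbf I)}$ of the linear protocols then tend to $\bm1\bm\pi^\top$. We put
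\[
\pi_{\max}:=\max_i\pi_i,\qquad
\|\bm v\|_p:=\Big(\sum_i\pi_i|v_i|^p\Big)^{1/p},\quad p>0.
\]
Inequalities between vectors are componentwise.

\section{Mean driven network protocols}\label{sec:protocols}
In this section we state the hypotheses on the means and define the networks.

\subsection{Regular families}
A family $\M$ of means on $J$ is \emph{regular} if for each compact interval $I\subset J$ there are $\rho,\kappa>0$ such that
\begin{equation}\label{eq:reg}
r_j\ge\rho,\qquad
\av{(r-1)^2}\le\kappa\,\mathsf{var}(\bm x),\qquad
|\av{r-1}|\le\kappa\,\mathsf{var}(\bm x)
\end{equation}
for all $M\in\M$ and all $\bm x$ with entries in $I$. In particular, $r_j=1$ at consensus states. So the weights are the gradient of $M$ there, whatever the level.

\begin{example}[Classical means]
The $\phi$-means form a regular family. To see this, expand the $C^2$ function $\phi'\circ\phi^{-1}$ about $\phi(M)=\av{\phi(x)}$ in \eqref{eq:qa}. Both averages in \eqref{eq:reg} are then bounded by a multiple of $\mathsf{var}(\phi(\bm x))$, hence of $\mathsf{var}(\bm x)$. The constants are uniform for power means with orders in a bounded set.

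Any single symmetric $C^3$ mean with positive partial derivatives is regular with $w_j=1/d$. Indeed, $r_j-1$ vanishes on the diagonal. So does $\av{r-1}$, and by symmetry its gradient vanishes there too. Finite unions of regular families are regular.
\end{example}

\begin{example}[Diffusive couplings]
Let $f_j:\R\to\R$ be $C^2$ with $f_j(0)=0$, $f_j'(0)=1$, $1/\Lambda\le f_j'\le\Lambda$ and $|f_j''|\le\Lambda$. For $h=1/(2\Lambda)$ and positive $a_j$ with sum one, put
\[
M(\bm x)=x_0+h\sum_{j\ge1}a_jf_j(x_j-x_0).
\]
These means, with weights $1-h$ and $ha_j$, form a regular family. Here $\av r=1$, and $\av{(r-1)^2}$ is at most a multiple of $\sum_ja_j(x_j-x_0)^2\le\mathsf{var}(\bm x)/(h-h^2)$.
\end{example}

\subsection{Gauges and scales}
Let $q\in\R$. A positive function $B$ on an interval is a \emph{$q$-gauge} for $\M$ if
\begin{equation}\label{eq:gauge}
\av{r^qB(x)}\le B(M(\bm x))
\end{equation}
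for all $M\in\M$ and all $\bm x$ with entries in that interval. By \eqref{eq:qa} and Jensen's inequality,
\begin{equation}\label{eq:concave}
B\text{ is a $q$-gauge for the $\phi$-means}\iff(\phi')^qB\text{ is a concave function of }\phi.
\end{equation}
A \emph{scale} is a locally Lipschitz $1$-gauge $s$ on all of $J$. Its defining inequality, $\sum_j\partial_jM\,s(x_j)\le s(M)$, says that all means are non-expansive for the maximum norm in the coordinate $\int\dd x/s(x)$.

\begin{example}[Families with a scale]
Homogeneous means on $\R_{>0}$ have the scale $s(x)=x$, by Euler's identity. Translation-invariant means on $\R$ have the scale $s=1$. On $J=(0,1)$, linear and logarithmic pooling of probabilities have the generators $x$ and $\ln(x/(1-x))$. By \eqref{eq:concave} they share the scale $x(1-x)$. All three scales are concave.
\end{example}

\subsection{Protocols}
A \emph{network over $\M$} is a system
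\begin{equation}\label{eq:dt}
x_i(t+1)=M_i(\bm x(t)),\qquad i=1,\dots,n,
\end{equation}
where $M_i$ is a member of $\M$ applied to a list of nodes. Let $W_{ij}$ be the total weight of the places that node $j$ occupies in this list. For regular $\M$, the matrix $\W$ is the linearization of \eqref{eq:dt} at every consensus state. The continuous-time version is
\begin{equation}\label{eq:ct}
\dot x_i=-x_i+M_i(\bm x).
\end{equation}
With geometric means this is the normalized \emph{polynomial protocol} of \cite{MXH},
\begin{equation}\label{eq:poly}
\dot x_i=-x_i+\prod_jx_j^{W_{ij}}.
\end{equation}
Networks are in discrete time unless we say otherwise.

For regular $\M$, both systems preserve the componentwise order and every cube $I^n$. They also reach consensus. Indeed, let $m=\min_ix_i(0)$. By \eqref{eq:reg}, $\bm x(t)-m\bm1$ is at least $(\rho\W)^t(\bm x(0)-m\bm1)$ in discrete time, and at least $e^{t(\rho\W-\mathbf I)}(\bm x(0)-m\bm1)$ in continuous time. These matrices are positive for some $t$, so the range of the states shrinks geometrically. We write $\chi(\bm x)$ for the consensus value reached from $\bm x$.

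\section{Law of large numbers}\label{sec:lln}
We first compare a network with its linearization. We then derive the law of large numbers and show that it requires a scale.

\subsection{Comparison with the linear protocol}

\begin{theorem}[Graph-independent comparison]\label{thm:comp}
Let $\M$ be regular and let $I\subset J$ be a compact interval. There are $p>1$ and $C>0$, depending only on $\M$ and $I$, such that for every network over $\M$ and all $\bm x,\bm y\in I^n$,
\begin{align}
\chi(\bm x)-\chi(\bm y)&\ge C^{-1}\|\bm x-\bm y\|_{1/p}&&\text{if }\bm x\ge\bm y,\label{eq:lower}\\
|\chi(\bm x)-\chi(\bm y)|&\le C\,\|\bm x-\bm y\|_p&&\text{if $\M$ has a scale.}\label{eq:upper}
\end{align}
In continuous time \eqref{eq:lower} holds as well, and \eqref{eq:upper} holds if the scale is concave.
\end{theorem}

For instance, suppose that the means are homogeneous and that a group of Perron weight $\alpha$ raises its states by $\delta$ within $I$. Then the consensus value rises by an amount between $C^{-1}\delta\alpha^p$ and $C\delta\alpha^{1/p}$. The proof uses two lemmas. The first shows that a gauge turns the variational equation into a linear inequality with the constant matrix $\W$.

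\begin{lemma}\label{lem:linear}
Let $p>1$, $q=p/(p-1)$, and let $\bm x(t),\bm y(t)$ be solutions of \eqref{eq:dt} in $I^n$. Put $\bm v=\bm x(0)-\bm y(0)$. If $B$ is a continuous $q$-gauge on $I$, then
\begin{equation}\label{eq:upt}
|x_i(t)-y_i(t)|\le\Big(\frac{\max B}{\min B}\Big)^{1/q}\Big(\sum_j[\W^t]_{ij}|v_j|^p\Big)^{1/p}.
\end{equation}
If $B$ is a continuous $(1-q)$-gauge on $I$ and $\bm v\ge0$, then
\begin{equation}\label{eq:lowt}
x_i(t)-y_i(t)\ge\Big(\frac{\min B}{\max B}\Big)^{p-1}\Big(\sum_j[\W^t]_{ij}v_j^{1/p}\Big)^{p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm z(t)$ be the solution starting at $\bm y(0)+\lambda\bm v$, where $\lambda\in[0,1]$. Put $\bm v(t)=\partial_\lambda\bm z(t)$. Then $v_i(t+1)=\av{rv}$, where the average refers to $M_i$ and to the states at time $t$. For a $q$-gauge, H\"older's inequality gives
\[
|\av{rv}|^p\le\av{r^qB(z)}^{p-1}\av{|v|^pB(z)^{1-p}}
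\le B(z_i(t+1))^{p-1}\av{|v|^pB(z)^{1-p}}.
\]
So $f_i=|v_i|^pB(z_i)^{1-p}$ satisfies $\bm f(t+1)\le\W\bm f(t)$. For a $(1-q)$-gauge and $\bm v\ge0$, it gives
\[
\av{v^{1/p}B(z)^{1/q}}\le\av{rv}^{1/p}\av{r^{1-q}B(z)}^{1/q}
\le v_i(t+1)^{1/p}B(z_i(t+1))^{1/q}.
\]
So $g_i=v_i^{1/p}B(z_i)^{1/q}$ satisfies $\bm g(t+1)\ge\W\bm g(t)$. Iterating these inequalities bounds $v_i(t)$ by the right-hand sides of \eqref{eq:upt} and \eqref{eq:lowt}. Now integrate over $\lambda$.
\end{proof}

The second lemma constructs gauges. The distortion of the weights at a node is controlled by the variance of its inputs, and a sufficiently concave function gains a multiple of that same variance under averaging.

\begin{lemma}\label{lem:gauge}
Let $\M$ be regular and $I=[a,a+D]\subset J$ with $D>0$. For all small $\varepsilon>0$ there is a continuous $(-\varepsilon)$-gauge on $I$. If $\M$ has a scale, there is also a continuous $(1+\varepsilon)$-gauge on $I$.
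\end{lemma}

\begin{proof}
Fix $M\in\M$ and $\bm x$ with entries in $I$. Put $m=M(\bm x)$, $\xi_j=x_j-m$ and $V=\av{\xi^2}\ge\mathsf{var}(\bm x)$. No constant below depends on $M$ or $\bm x$.

We first show that for any $0<\rho_0\le\rho$ and $\kappa_0\ge\kappa$ there is a smooth positive function $H$ on $I$ such that
\begin{equation}\label{eq:drift}
\av{\tau\,(H(x)-H(m))}\le-V\qquad\text{whenever }\tau_j\ge\rho_0\text{ and }\av{(\tau-1)^2}\le\kappa_0V.
\end{equation}
Let $\tilde r_j=\int_0^1r_j(m\bm1+\lambda\bm\xi)\,\dd\lambda$. Then $\av{\tilde r\xi}=M(\bm x)-M(m\bm1)=0$. By \eqref{eq:reg}, $\tilde r_j\ge\rho_0$ and $\av{(\tilde r-1)^2}\le\kappa_0V$. Hence $\av{(\tau-\tilde r)^2}\le4\kappa_0V$. With $g(z)=e^z-1-z$ we have
\[
\tau(e^z-1)-\tilde rz=\tau g(z)+(\tau-\tilde r)z=\tilde rg(z)+(\tau-\tilde r)(e^z-1).
\]
For $z\ge0$ use the first form and $z^2\le2g(z)$. For $z<0$ use the second form and $(e^z-1)^2\le2g(z)$. Take $z=\beta\xi_j$ with $\beta>0$, and let $G=\av{g(\beta\xi)}$. The Cauchy--Schwarz inequality gives
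\[
\av{\tau(e^{\beta\xi}-1)}\ge\rho_0G-\sqrt{8\kappa_0VG}.
\]
The function $g(z)/z^2$ is increasing, so $G\ge Vg(-\beta D)/D^2$. Choose $\beta$ so large that
\[
g(-\beta D)/D^2\ge\max\{32\kappa_0/\rho_0^2,\ 2/\rho_0\}.
\]
Then $\av{\tau(e^{\beta\xi}-1)}\ge\rho_0G/2\ge V$. Thus \eqref{eq:drift} holds for $H(x)=2e^{\beta D}-e^{\beta(x-a)}$.

For the first claim take $\tau_j=1$, so that $\av{H(x)}\le H(m)-V$. For $0<\varepsilon\le1$ we have $r^{-\varepsilon}\le1+\varepsilon(1/r-1)$. Moreover, \eqref{eq:reg} and Cauchy--Schwarz give
\[
\av{(1/r-1)H(x)}=\av{(r-1)^2H(x)/r}-\av{(r-1)(H(x)-H(m))}-H(m)\av{r-1}\le C_1V.
\]
Hence $H$ is a $(-\varepsilon)$-gauge as soon as $\varepsilon C_1\le1$.

For the second claim let $s$ be a scale, and take $\tau_j=r_js(x_j)/s(m)$. Since $s$ is positive and Lipschitz on $I$, the conditions in \eqref{eq:drift} hold for suitable $\rho_0,\kappa_0$. Since $s$ is a scale, $\av\tau\le1$. Therefore $\av{\tau H(x)}\le H(m)-V$, and
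\[
\av{\tau(\tau-1)H(x)}=\av{(\tau-1)^2H(x)}+\av{(\tau-1)(H(x)-H(m))}+H(m)\av{\tau-1}\le C_2V.
\]
As $\tau^{1+\varepsilon}\le\tau+\varepsilon\tau(\tau-1)$, we obtain $\av{\tau^{1+\varepsilon}H(x)}\le H(m)$ when $\varepsilon C_2\le1$. This says that $s^{1+\varepsilon}H$ is a $(1+\varepsilon)$-gauge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Apply Lemma~\ref{lem:linear} with $q=1+\varepsilon$ and the gauges of Lemma~\ref{lem:gauge}. Then let $t\to\infty$.

For continuous time, consider the Euler means $(1-h)x_0+hM(\bm x)$, $0<h<1$, with weights $1-h$ and $hw_j$. They have $r_0=1$, their other $r_j$ are those of $M$, and their variance is at least $h\,\mathsf{var}(\bm x)$. So they satisfy \eqref{eq:reg} with the same constants. A concave scale for $\M$ is also a scale for them. Hence \eqref{eq:upt} and \eqref{eq:lowt} hold for the Euler scheme of \eqref{eq:ct}, with constants independent of $h$. Letting $h\to0$ gives the same bounds for \eqref{eq:ct}, with $e^{t(\W-\mathbf I)}$ in place of $\W^t$. Again let $t\to\infty$.
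\end{proof}

\begin{remark}[Time-varying graphs]
The proof of Lemma~\ref{lem:linear} handles one step at a time. Thus \eqref{eq:upt} and \eqref{eq:lowt} remain true if the graph and the choice of means vary with $t$, with $\W(t-1)\cdots\W(0)$ in place of $\W^t$.
\end{remark}

\subsection{Concentration of the consensus value}

\begin{theorem}[Law of large numbers]\label{thm:lln}
Let $\M$ be a regular family with a scale, and let $I$ and $p$ be as in Theorem~\ref{thm:comp}. There is $C'>0$ such that for every network over $\M$ and all independent $X_1,\dots,X_n$ with values in $I$,
\begin{equation}\label{eq:var}
\frac1{C'}\max_i\pi_i^{2p}\Var X_i\ \le\ \Var\chi(\bm X)\ \le\ C'\pi_{\max}^{1/p}.
\end{equation}
In particular, along a sequence of networks in which the $\Var X_i$ are bounded away from zero, $\Var\chi(\bm X)\to0$ if and only if $\pi_{\max}\to0$. If the scale is concave, the same holds in continuous time.
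\end{theorem}

\begin{proof}
By \eqref{eq:lower}, $\chi$ increases in $x_i$ with slope at least $\pi_i^p/C$. Conditioning on the other coordinates gives the lower bound.

Let $D$ be the length of $I$ and let $m$ be a median of $\chi(\bm X)$. Let $f(\bm x)$ be the $\|\cdot\|_1$ distance from $\bm x$ to $\{\bm y\in I^n:\chi(\bm y)\le m\}$. Changing $x_i$ changes $f$ by at most $D\pi_i$. The Efron--Stein inequality \cite[Ch.~3]{BLM} therefore gives $\Var f(\bm X)\le D^2\sum_i\pi_i^2/2$. Since $f(\bm X)=0$ with probability at least $1/2$, we have $(\E f)^2\le\E f^2/2$. Hence $\E f^2\le D^2\pi_{\max}$.

By \eqref{eq:upper}, $(\chi-m)_+\le CD^{1-1/p}f^{1/p}$. Jensen's inequality yields $\E(\chi-m)_+^2\le C^2D^2\pi_{\max}^{1/p}$. The same argument bounds $\E(m-\chi)_+^2$.
\end{proof}

The theorem covers \eqref{eq:poly} on every strongly connected digraph. It asserts concentration about $\E\chi$, which in general depends on the means and the graph. If the means are translation-invariant and odd, and each $X_i$ is symmetric about a common true value, then $\E\chi$ is that value. This is wisdom in the sense of \cite{GJ}.

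\subsection{Necessity of a common scale}
We say that $\M$ \emph{obeys the law of large numbers} if $\Var\chi(\bm X)\to0$ along every sequence of networks over $\M$ with $\pi_{\max}\to0$, for all independent initial values in a fixed compact subinterval of $J$. The initial values need not be identically distributed.

\begin{theorem}[Characterization]\label{thm:char}
Let $\M$ be a regular family that contains the $\phi$-means for some generator $\phi$. Then $\M$ obeys the law of large numbers if and only if it has a scale. If it has none, there are networks with $\pi_{\max}\to0$ and initial states in a fixed compact interval for which changing one initial value changes $\chi$ by an amount bounded away from zero.
\end{theorem}

The networks are built from finite formulas. A \emph{circuit} is a finite rooted tree whose leaves carry values in $J$, and whose inner nodes apply members of $\M$ to their children. Its output is the value at the root. For a leaf $l$, let $\omega_l$ and $Z_l$ be the products of the $w_j$ and of the $r_j$ along the path from the root to $l$. The derivative of the output with respect to that leaf is $\omega_lZ_l$.

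Fix $c\in J$ and call a leaf \emph{marked} if its value is $c$. The \emph{$q$-gain} of the circuit is the sum of $\omega_lZ_l^q$ over the marked leaves. A \emph{$q$-amplifier} is a circuit with output $c$ and $q$-gain greater than one.

\begin{lemma}\label{lem:alt}
Let $\M$ be as in Theorem~\ref{thm:char} and let $q\ge1$. If there is no $q$-amplifier, then there is a locally Lipschitz $q$-gauge on $J$.
\end{lemma}

\begin{proof}
Let $B(y)\in[0,\infty]$ be the supremum of the $q$-gains of circuits with output $y$. The hypothesis and the one-node circuit give $B(c)=1$. Attaching circuits to the arguments of a mean shows that $B$ satisfies \eqref{eq:gauge}.

Let $y\ne c$. Since $J$ is open, $y$ is a $\phi$-mean of $c$ and another point, so $B(y)>0$. Likewise $c$ is a $\phi$-mean of $y$ and another point, so $B(y)<\infty$. Thus $B$ is a $q$-gauge. By \eqref{eq:concave} it is locally Lipschitz.
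\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Sufficiency is Theorem~\ref{thm:lln}. Suppose that there is no scale, and take a $1$-amplifier from Lemma~\ref{lem:alt}. Its marked leaves have total weight $\omega<1$, since a circuit with all leaves marked has gain one. Let $\bm\xi^0$ be the values of the unmarked leaves. Let $g(y,\bm\xi)$ be the output when the marked leaves are set to $y$ and the others to $\bm\xi$. Then $g(c,\bm\xi^0)=c$ and $\partial_yg(c,\bm\xi^0)>1$. Hence there are $0<\delta'\le\delta$ with $c\pm2\delta\in J$ and
\begin{equation}\label{eq:switch}
g(c+\delta,\bm\xi)\ge c+\delta,\qquad g(c-\delta,\bm\xi)\le c-\delta
\qquad\text{if }\max_l|\xi_l-\xi_l^0|\le\delta'.
\end{equation}

\emph{The network.} Take $k$ instances of the amplifier, and regard all their nodes as network nodes. The marked leaves of each instance copy the root of the next one. Those of the last instance copy a new node $\star$. Each unmarked leaf takes the equally weighted $\phi$-mean of $k$ new nodes of its own. We call all the new nodes, including $\star$, \emph{sources}.

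Let $o$ be the root of the first instance, and let $T\ge k$ be the largest number of steps from $o$ down to a source. Each source takes the $\phi$-mean of itself and $o$, with weight $\eta=\alpha/T$ on $o$. The constant $\alpha\in(0,1)$ is chosen below. The graph is strongly connected and has self-loops.

\emph{Its Perron vector.} An excursion from $o$ of the Markov chain $\W$ visits at most $T$ non-source nodes, each once. It then stays at one source for a mean time $1/\eta$ and returns. Its mean length thus lies in $[1/\eta,2/\eta]$. The entry $\pi_i$ is the mean time spent at $i$ divided by this length. So $\pi_i\le\eta$ at non-sources, $\pi_\star\le\omega^k$, and $\pi_i\le1/k$ at the other sources. Hence $\pi_{\max}\to0$ as $k\to\infty$. The sources together have weight at least $1/2$.

\emph{Two solutions.} Start $\star$ at $c\pm2\delta$, every other source at the value $\xi_l^0$ of its leaf, and all remaining nodes at $c$. The solutions satisfy $\bm x^+(t)\ge\bm x^-(t)$ and stay in a compact interval $I$ independent of $k$. Up to time $2T$, the $\phi$-value of a source moves by at most $2\alpha$ times the length of $\phi(I)$. Fix $\alpha$, independently of $k$, so that no source moves by more than $\delta'$ in this time.

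For $T\le t\le2T$, the state $x_o^\pm(t)$ is computed from earlier source states alone. Apply \eqref{eq:switch} and monotonicity to the instances, from the last to the first. This gives $x_o^+(t)\ge c+\delta$ and $x_o^-(t)\le c-\delta$. The update of a source $i$ is linear in $\phi$, so
\[
\phi(x_i^+(2T))-\phi(x_i^-(2T))\ge(1-e^{-\alpha})\big(\phi(c+\delta)-\phi(c-\delta)\big).
\]
At time $2T$ the two solutions therefore differ by a fixed amount on a set of weight at least $1/2$. Inequality \eqref{eq:lower}, which needs no scale, shows that their consensus values differ by an amount bounded away from zero. Choosing the initial value of $\star$ by a fair coin violates the law of large numbers.
\end{proof}

In the presence of the geometric mean there is only one candidate for the scale.

\begin{corollary}[Means compatible with the geometric mean]\label{cor:sub}
A regular family on $\R_{>0}$ that contains the weighted geometric means obeys the law of large numbers if and only if every member is subhomogeneous, that is, $M(\lambda\bm x)\le\lambda M(\bm x)$ for all $\bm x$ and all $\lambda\ge1$.
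\end{corollary}

\begin{proof}
If $s$ is a scale, then by \eqref{eq:concave} the function $s(x)/x$ is positive and concave in $\ln x\in\R$. So it is constant. A scale therefore exists if and only if $\sum_jx_j\partial_jM\le M$ for all $M\in\M$. This says that $M(\lambda\bm x)/\lambda$ is non-increasing in $\lambda$.
\end{proof}

Subhomogeneity is the classical condition for non-expansiveness in Thompson's metric \cite{LN}. For the generator $e^x$, the ratio $M(\lambda\bm x)/\lambda$ tends to $\max_jx_j$ as $\lambda\to\infty$, so these exponential means are not subhomogeneous. Geometric means and exponential means thus each obey the law of large numbers, while their union does not.

\section{Optimal exponents and unbounded data}\label{sec:sharp}
In this section we determine which exponents can occur in \eqref{eq:upper}. We then remove the restriction on the range for the polynomial protocol on undirected graphs.

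\subsection{Networks of arithmetic and geometric nodes}
Call $p>1$ \emph{admissible} on $I$ if the inequality in \eqref{eq:upper} holds on $I^n$ with one constant $C$ for all networks over $\M$.

\begin{theorem}[Optimal exponent]\label{thm:sharp}
Let $p>1$ and $q=p/(p-1)$.
\begin{enumerate}
\item[(a)] For $\M$ as in Theorem~\ref{thm:char}, $p$ is admissible on every compact subinterval of $J$ if and only if $\M$ has a $q$-gauge on $J$.
\item[(b)] Let $\M$ consist of the weighted arithmetic and geometric means, and put
\[
K_p:=p^2e^{p-1/p}.
\]
Then $p$ is admissible on $[1,K]$ if $K<K_p$, and is not if $K>K_p$. For $K<K_p$, inequality \eqref{eq:upper} also holds uniformly for networks of power means with orders in $[0,1]$, and for the polynomial protocol \eqref{eq:poly}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A $q$-gauge on $J$ is continuous by \eqref{eq:concave}, so Lemma~\ref{lem:linear} gives admissibility.

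If there is none, Lemma~\ref{lem:alt} gives a $q$-amplifier, say of gain $\gamma>1$ and depth $T_0$. Substitute it repeatedly into its marked leaves, to obtain $k$ levels. The resulting circuit has output $c$ and gain $\gamma^k$, and its leaf values $\bm\xi^0$ lie in a finite set independent of $k$. Insert copying nodes directly above the leaves, so that all leaves have depth $T=kT_0+1$. Let $g(\bm\xi)$ be the output for leaf values $\bm\xi$.

Add a hub that takes the equally weighted $\phi$-mean of itself and the root, and let all leaves copy the hub. In this network leaf $l$ has Perron weight $\pi_l=\omega_l/(T+3)$. Start the leaves at $\bm\xi$ and all other nodes at $c$. The root has state $c$ for $t<T$ and state $g(\bm\xi)$ at $t=T$. For $t>T$ it has the state that the hub had at time $t-T-1$. Root and hub thus behave as in a directed cycle, linear in the coordinate $\phi$, in which one node of weight $1/(T+3)$ starts at $g(\bm\xi)$ and the others at $c$. Therefore
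\begin{equation}\label{eq:loop}
\phi(\chi)=\phi(c)+\frac{\phi(g(\bm\xi))-\phi(c)}{T+3}.
\end{equation}
At $\bm\xi^0$ this gives $\partial_l\chi=\pi_lZ_l$. Suppose that $p$ is admissible on a compact interval with the leaf values in its interior. Then duality gives $\sum_l\pi_lZ_l^q\le C^q$. But this sum is at least $\gamma^k/(kT_0+4)$, which is unbounded.

(b) Write $B(x)=x^qA(u)$ with $u=\ln x$, and put $b=-A'/A$. By \eqref{eq:concave}, $B$ is a $q$-gauge for the power means of order $\theta$ if and only if $e^{(q-1)\theta u}(A'+q\theta A)$ is non-increasing. Equivalently,
\begin{equation}\label{eq:ric}
b'\ge(b-q\theta)\big(b-(q-1)\theta\big)
\end{equation}
in the sense of measures. For $\theta=0$ and $\theta=1$ together, this reads
\[
b'\ge F(b):=\max\{b^2,\ (b-q)(b-q+1)\}>0.
\]
A solution on an interval is increasing and has $b'/F(b)\ge1$ almost everywhere. So the length of the interval is at most $\int_\R\dd b/F(b)$. Conversely, $b'=F(b)$ has a solution on any open interval of that length. The two quadratics cross at $b_0=q(q-1)/(2q-1)$, and
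\[
\int_\R\frac{\dd b}{F(b)}
=\int_{-\infty}^{b_0}\frac{\dd b}{(q-b)(q-1-b)}+\frac1{b_0}
=2\ln\frac q{q-1}+\frac1q+\frac1{q-1}=\ln K_p.
\]
If $K>K_p$, there is no $q$-gauge on $(1,K)$. By (a), $p$ is then inadmissible on some compact subinterval, hence on $[1,K]$. If $K<K_p$, there is a continuous $q$-gauge on $[1,K]$, and Lemma~\ref{lem:linear} applies.

The right-hand side of \eqref{eq:ric} is convex in $\theta$, so this gauge serves for all orders in $[0,1]$. It is concave in $x$, being a gauge for the arithmetic means. Hence it is also a gauge for the Euler means $(1-h)x_0+h\,\mathsf{gm}(\bm x)$. The claim for \eqref{eq:poly} follows as in Theorem~\ref{thm:comp}.
\end{proof}

For linear networks with bounded data, $\Var\chi$ is at most a multiple of $\pi_{\max}$. The value $K_2=4e^{3/2}\approx17.9$ is the threshold for this rate.

\begin{corollary}[Threshold for the linear variance rate]
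Consider all networks of arithmetic and geometric nodes, with independent initial values that are constant or uniformly distributed on subintervals of $[1,K]$. The ratio $\Var\chi/\pi_{\max}$ is bounded if $K<4e^{3/2}$, and unbounded if $K>4e^{3/2}$.
\end{corollary}

\begin{proof}
If $K<K_2$, then $\chi$ has Euclidean Lipschitz constant at most $C\pi_{\max}^{1/2}$. The Poincar\'e inequality on a box gives $\Var\chi\le K^2C^2\pi_{\max}$.

If $K>K_2$, take the network in \eqref{eq:loop} with $J=(1,K)$, $q=2$ and $\phi(x)=x$. Replace each node $j$ by $\lceil N\pi_j\rceil$ clones, and divide every weight placed on $j$ equally among them. The new network has $\pi_{\max}\le1/N$. Give the clones of leaf $l$ independent uniform values centered at $\xi_l^0$, with a variance $\sigma^2>0$ independent of $k$ and $l$. Start all other clones at $c$.

Leaves are read only by arithmetic nodes. So \eqref{eq:loop} holds with $\xi_l$ the average over the clones of $l$. By the central limit theorem, $\sqrt N(\chi-c)$ tends in law to a normal variable of variance $\sigma^2\sum_l\pi_lZ_l^2$. Hence $\liminf_{N\to\infty}N\Var\chi\ge\sigma^2\gamma^k/(kT_0+4)$, and $k$ is arbitrary.
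\end{proof}

\subsection{Polynomial protocol on undirected graphs}
On an undirected weighted graph, the normalized weights satisfy $\pi_iW_{ij}=\pi_jW_{ji}$. For \eqref{eq:poly} we put $\Psi(\bm u):=\ln\chi(e^{\bm u})$, with the exponential taken componentwise.

\begin{theorem}[Unbounded data]\label{thm:poly}
For \eqref{eq:poly} on a connected undirected graph and all $\bm u,\bm v\in\R^n$,
\begin{equation}\label{eq:l2}
|\Psi(\bm u)-\Psi(\bm v)|\le\big(1+4\|\bm u\|_2+4\|\bm v\|_2\big)\|\bm u-\bm v\|_2.
\end{equation}
Let the initial values be independent copies of a variable $X>0$. If $\E\ln^2X<\infty$, then along every sequence of such graphs with $\pi_{\max}\to0$, the numbers $\E\ln\chi$ are bounded and $\E|\ln\chi-\E\ln\chi|\to0$. If $X\ge1$ and $\E\ln^2X=\infty$, then $\chi\to\infty$ almost surely along the complete graphs.
\end{theorem}

\begin{proof}
With $\bm u=\ln\bm x$ and $\bm z=(\W-\mathbf I)\bm u$, the protocol reads $\dot u_i=e^{z_i}-1$. Let $\mathcal E(\bm u)=-\sum_i\pi_iu_iz_i$, so that $\mathcal E(\bm u)\le2\|\bm u\|_2^2$. Since $\bm\pi^\top\bm z=0$, the quantity $\bm\pi^\top\bm u$ is non-decreasing. Since the graph is undirected,
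\[
\frac{\dd}{\dd t}\Big(\bm\pi^\top\bm u+\tfrac12\mathcal E(\bm u)\Big)
=\sum_i\pi_i(1-z_i)(e^{z_i}-1)=\sum_i\pi_i\big((1-z_i)e^{z_i}-1\big)\le0.
\]
Letting $t\to\infty$ gives
\begin{equation}\label{eq:energy}
0\le\Phi(\bm u):=\Psi(\bm u)-\bm\pi^\top\bm u\le\tfrac12\mathcal E(\bm u)\le\|\bm u\|_2^2.
\end{equation}
In logarithmic coordinates the Euler step of \eqref{eq:poly} is $u_i\mapsto\ln((1-h)e^{u_i}+he^{(\W\bm u)_i})$, which is convex and monotone in $\bm u$. Hence $\Psi$ and $\Phi$ are convex. For $\bm u\ne\bm v$ let $R=\|\bm u\|_2+\|\bm v\|_2$, and extend the segment from $\bm u$ through $\bm v$ to length $R$. At its end $\Phi\le4R^2$. By convexity, $\Phi(\bm v)-\Phi(\bm u)\le4R\|\bm u-\bm v\|_2$. Exchanging $\bm u$ and $\bm v$ proves \eqref{eq:l2}.

Let $\E\ln^2X<\infty$ and $\bm U=\ln\bm X$. Then $\E\Psi(\bm U)$ is bounded by \eqref{eq:energy}. Let $\bm U^A$ be $\bm U$ clipped to $[-A,A]$. By \eqref{eq:l2} and Cauchy--Schwarz, $\E|\Psi(\bm U)-\Psi(\bm U^A)|\to0$ as $A\to\infty$, uniformly over all graphs. For fixed $A$, Theorem~\ref{thm:lln} gives $\Var\Psi(\bm U^A)\to0$. This proves the second claim.

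For the last claim we use formula \eqref{eq:complete} of the appendix. Substitute $t=\ln(1+s)$ there, and note that $\ln\frac{s+X_i^\nu}{s+1}\ge(\ln X_i-t)_+$. This gives
\[
\nu\ln\chi\ge\int_0^\infty\Big(1-\exp\Big(-\frac1n\sum_i(\ln X_i-t)_+\Big)\Big)\dd t.
\]
By the strong law of large numbers and Fatou's lemma, the lower limit is almost surely at least $\int_0^\infty(1-e^{-f(t)})\,\dd t$, where $f(t)=\E(\ln X-t)_+$. Either $f\equiv\infty$, or $f$ is bounded with integral $\frac12\E\ln^2X=\infty$. In both cases the lower limit is infinite.
\end{proof}

\section{Conclusion}
For regular means with a common scale and bounded data, the Perron vector of the linearized network decides whether the consensus value concentrates, on any strongly connected aperiodic graph. For regular families that contain the geometric means, the law of large numbers holds exactly when all members are subhomogeneous. The quantitative comparison does depend on the range of the data, and for arithmetic and geometric nodes we have found its threshold $p^2e^{p-1/p}$. Non-smooth rules, and rules whose weights at consensus depend on the level, are not covered by these results.

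\appendix[Agreement value of the polynomial protocol]
Here $\mathsf{am}$ and $\mathsf{gm}$ have equal weights, and $\mathsf{agm}$ is Gauss's arithmetic-geometric mean. For normalized balanced graphs, that is, doubly stochastic $\W$ with zero diagonal, the simulations in \cite{MXH} led to the conjecture
\begin{equation}\label{eq:conj}
\mathsf{agm}\big(\mathsf{am}(\bm x),\mathsf{gm}(\bm x)\big)\le\chi(\bm x)\le\mathsf{am}(\bm x).
\end{equation}

\begin{proposition}
The upper bound in \eqref{eq:conj} is true. The lower bound fails for some initial state whenever $\W$ is symmetric with zero diagonal and $n\ge12$. On the complete graph with $n\ge2$ nodes and weights $1/(n-1)$,
\begin{equation}\label{eq:complete}
\nu\ln\chi(\bm x)=\int_0^\infty\Big(\frac1{1+s}-\prod_{i=1}^n(s+x_i^\nu)^{-1/n}\Big)\dd s,\qquad\nu=\frac n{n-1}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\prod_jx_j^{W_{ij}}\le(\W\bm x)_i$, the sum of the states is non-increasing. This is the upper bound.

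For the lower bound take $\bm x=(e^H,1,\dots,1)$ with $H=(n-1)/2$. By \eqref{eq:energy}, $2\ln\chi\le(2H+H^2)/n$. Since $\mathsf{agm}(a,b)\ge\sqrt{ab}$, twice the logarithm of the left-hand side of \eqref{eq:conj} is at least $H-\ln n+H/n$. This exceeds the bound on $2\ln\chi$ by $(n-1)^2/(4n)-\ln n$, which is positive for $n\ge12$.

On the complete graph, the variables $y_i=(e^tx_i)^\nu$ satisfy $\dot y_i=\nu\,\mathsf{gm}(\bm y)$ for every $i$. Thus $y_i(t)=x_i(0)^\nu+s(t)$, where
\[
\nu t=\int_0^{s(t)}\prod_i\big(s+x_i(0)^\nu\big)^{-1/n}\,\dd s.
\]
As $t\to\infty$ we have $\ln(1+s(t))-\nu t\to\nu\ln\chi$, which is \eqref{eq:complete}.
\end{proof}

\end{document}
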